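# Without Dendritic Spikes, Static Excitatory Trees of Any Depth Need Exponentially Many Synapses to Bind Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with enough saturating dendrites can compute every positive Boolean function. Whether it can do so as economically as a neuron with spiking dendrites has been known only for special wirings. We answer this question for static neurons with binary excitatory inputs whose sub-units form a tree. The depth, the non-negative real weights and the concave activation functions are arbitrary. First, we prove that a tree with $N$ synapses and $q$ spiking sub-units obeys a short firing rule. For any distribution of stimuli that fire the neuron, there are at most $2N$ groups of inputs, each containing on average at least $1/(3(q+1))$ active inputs, such that one active input per group always fires it. Second, we deduce that binding $m$ disjoint objects of $k\ge2$ features requires $N\ge\frac12k^{m/(3(q+1))}$, which is optimal up to a polynomial. Third, among functions whose disjunctive normal form has quasi-polynomial size, passive trees of quasi-polynomial size compute exactly those whose conjunctive normal form also has quasi-polynomial size. Finally, we obtain an exponential bound for the steady state of a passive branched cable with excitatory conductances of a common reversal potential.

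## Author Summary

Suppose that a neuron should respond to each of several objects, but not to a mixture of their parts. Dendritic spikes make this easy, because each object can have its own branch. Dendrites that only saturate can also solve the task, but the known solution grows exponentially with the number of objects. We show that, for static excitatory inputs, deeper branching and finer tuning cannot remove this growth. The soma and each spiking branch account for a number of objects that is only logarithmic in the number of synapses.

## Introduction

Excitatory inputs can sum supra-linearly in a dendrite, through local spikes, or sub-linearly, through loss of driving force [1,2]. Cazé, Humphries and Gutkin showed that either mechanism allows a two-stage neuron to compute all positive Boolean functions [3]. Spiking sub-units can follow a *local* strategy, with one sub-unit for each term of the disjunctive normal form (DNF). Saturating sub-units can follow a *global* strategy, with one sub-unit for each clause of the conjunctive normal form (CNF).

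The two strategies can have very different costs. Feature binding has a short DNF and an exponentially long CNF, and the same authors suggested that it might need exponentially many saturating sub-units [3,4]. Their argument applies to architectures that copy a normal form. A neuron need not do this: one linear sum computes the majority function, whose normal forms are both exponentially long. Real dendrites also branch repeatedly, so saturation can occur at many successive stages.

The closest general results come from the theory of monotone dualization. Boros and colleagues bounded CNF size by a polynomial in DNF size and description size for conjunctions of linear inequalities [5] and for thresholded weighted sums of clauses [6]. These results give exponential binding bounds for those shallow models. Related bounds hold for several other families of inequalities [7]. For an integer-valued polymatroid function on $n$ variables with threshold $t$, a DNF with $\beta$ terms implies a CNF with at most $(n\beta)^{\log t}$ clauses [8]. This applies at any depth, but constrains numerical precision rather than the number of synapses.

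Networks of saturating units are also known as deep submodular functions [9]. Lower bounds for these networks and their convex counterparts [9,10,11] concern the representation of real-valued functions, whereas a neuron only has to fall on the correct side of a threshold. Lower bounds for monotone Boolean circuits do not help either, since feature binding has a monotone formula of linear size.

We therefore ask three questions: (1) whether depth and analog weights can replace dendritic spikes in feature binding; (2) if not, how many spiking sub-units are needed; and (3) whether any function with a short DNF is much cheaper for a passive tree than its CNF suggests. One structural result answers all three, with no dependence on depth or precision. We then transfer the passive bounds to a conductance-based cable model at steady state.

## Modelling dendritic trees of arbitrary depth

We identify an input $(x_1,\dots,x_n)\in\{0,1\}^n$ with its set $X\subseteq[n]$ of active variables. A *dendritic tree* is a finite rooted tree made of synapses and sub-units. A *synapse* is a leaf with output $wx_i$, where $w\ge0$. A variable may make many synapses. A *sub-unit* outputs $D(t)$, where $t$ is the sum of its children's outputs. An empty sum is zero, so constants are allowed.

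Each sub-unit has its own activation function $D$, of one of two types:

- **Saturating:** $D:[0,\infty)\to[0,\infty)$ is non-decreasing and concave. This includes linear functions.
- **Spiking:** $D(t)=h$ for $t\ge\theta$ and $D(t)=D_0(t)$ for $t<\theta$, where $D_0$ is saturating and $D_0\le h$.

The neuron fires when the output of the root is at least $\Theta$. This defines a positive Boolean function $f$, and we call an input *true* or *false* accordingly. We write $N$ for the number of synapses and $q$ for the number of spiking sub-units, not counting the somatic threshold. The tree is *passive* if $q=0$.

The two-stage model of [3] is a special case. A tree with $d$ sub-units needs at most $nd$ synapses, so our bounds on $N$ also bound the number of sub-units.

## Results

### Every tree contains a short global strategy

A *clause* is a set $Z\subseteq[n]$, and $X$ *meets* it if $X\cap Z\ne\emptyset$. Given a probability distribution $\nu$ on inputs, let $\mu_i=\nu(\{X:i\in X\})$. The *mass* of a clause is $\mu(Z)=\sum_{i\in Z}\mu_i$, its mean number of active variables.

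*Proposition 1.* Let a dendritic tree with $N$ synapses and $q$ spiking sub-units compute $f$, and let $\nu$ be any distribution on the true inputs of $f$. There are at most $2N$ clauses, each of mass at least $1/(3(q+1))$, such that every input meeting all of them is true.

*Proof.* The passive case is Lemma 5 in Materials and Methods. We proceed by induction on $q$.

Let $q\ge1$, and choose a spiking sub-unit $v$ with no spiking descendant. Its summed input and its threshold form a passive neuron, with $N_v$ synapses, computing a function $f_v$. Put $a=\nu(f_v=1)$.

Suppose that $a\ge1/(q+1)$. Apply the passive case to $f_v$, with $\nu$ conditioned on $f_v=1$. This gives at most $2N_v$ clauses that force $f_v=1$, each of mass at least $a/3$ under $\nu$. Now replace $v$ and its descendants by the constant $h$. The new tree computes a function $f'\ge f$, which equals $f$ wherever $f_v=1$. By induction, at most $2(N-N_v)$ clauses of mass at least $1/(3q)$ force $f'=1$. The two families together force $f=1$.

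Suppose instead that $a<1/(q+1)$. Replace the activation of $v$ by $D_0$. The new tree computes $f'\le f$, which equals $f$ wherever $f_v=0$. Apply induction to $f'$, with $\nu$ conditioned on $f_v=0$. The resulting clauses force $f=1$, and their mass under $\nu$ is at least $(1-a)/(3q)\ge1/(3(q+1))$. ∎

**Scrambled features fire the neuron.** Activate each variable independently with probability $\min(1,\lambda\mu_i)$, where $\lambda>0$. This destroys all information about which features belong together. A clause $Z$ is missed with probability at most $e^{-\lambda\mu(Z)}$, so the neuron stays silent with probability at most
$$2N e^{-\lambda/(3(q+1))}.$$
For a passive tree, raising the feature frequencies by a factor of order $\log N$ therefore makes up for the loss of all their correlations.

### Feature binding requires dendritic spikes or exponentially many synapses

Let $O_1,\dots,O_m$ be disjoint *objects*, each a set of $k\ge2$ variables. The feature binding problem is
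$$\mathrm{FBP}_{m,k}(X)=\bigvee_{j=1}^m\ \bigwedge_{i\in O_j}x_i .$$
The function called FBP in [3] is the case $m=k=2$. A *chimera* contains all but one feature of every object. There are $k^m$ chimeras, and all are false.

*Proposition 2.* A dendritic tree that fires for each of the $m$ objects stays silent for at most a fraction $2Nk^{-m/(3(q+1))}$ of the chimeras. For $0\le q<m$, the least number $N^*$ of synapses in a tree computing $\mathrm{FBP}_{m,k}$ with at most $q$ spiking sub-units satisfies
$$\max\Big\{km,\ \tfrac12\,k^{m/(3(q+1))}\Big\}\ \le\ N^*\ \le\ m\,k^{\lceil m/(q+1)\rceil}. \tag{1}$$

*Proof.* Take $\nu$ uniform on the objects, so that $\mu_i=1/m$. Each clause of Proposition 1 then has at least $m/(3(q+1))$ variables. A uniformly random chimera misses $Z$ with probability $k^{-|Z|}$ if $Z$ has at most one variable in each object, and with probability zero otherwise. A union bound proves the first statement, and hence the exponential lower bound. Every variable needs a synapse, so $N^*\ge km$.

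For the upper bound, divide the objects into $q+1$ non-empty groups of size at most $\lceil m/(q+1)\rceil$. Use the CNF construction of [3] within each group. A group of $s$ objects has $k^s$ clauses, each choosing one feature per object. Give each clause a sub-unit $\min(t,1)$ with unit weights. The outputs sum to $k^s$ exactly when an object of the group is complete.

Connect the clauses of one group directly to a linear root, and let $\Theta$ be their number. Connect each other group through a spiking sub-unit with $D_0=0$, height $\Theta$, and threshold equal to its number of clauses. A group uses $sk^s$ synapses, which gives (1). ∎

The upper bound in (1) is at most eight times the fourth power of the lower bound. In particular, for fixed $k$ and polynomially many synapses, on the order of $m/\log m$ spiking sub-units are necessary and sufficient.

**The bound applies at biological sizes.** A passive tree with $10^5$ synapses binds at most 52 two-feature objects. With a spiking sub-unit per object, the same number of synapses binds 50,000. If the passive tree fires for 100 such objects, it also fires for more than 99.99% of their chimeras.

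### The global strategy is nearly optimal for all functions with a short DNF

We next show that a long CNF is an obstacle for every function with a short DNF.

*Proposition 3.* Let a dendritic tree with $N$ synapses and $q$ spiking sub-units compute a non-constant function whose complete DNF has $\beta$ terms and whose complete CNF has $\alpha$ clauses. Then, for an absolute constant $C$,
$$\ln\alpha\le C\,(q+1)\ln^4(2N\beta). \tag{2}$$
If every term has at most $k$ variables, then also
$$\alpha\le(2N)^{3(q+1)k\ln\beta+1}. \tag{3}$$

*Proof.* The numbers $\beta$ and $\alpha$ count the minimal true inputs and the maximal false inputs. Apply Lemma 6 to the minimal true inputs. If $Z$ meets all of them, its complement is false, and no other maximal false input can be disjoint from $Z$. This proves (3).

For (2), expand the recurrence of Lemma 7, starting at $t=\beta$. Each branch has at most $L\ln\beta+1$ steps of the first kind and $\log_2\beta+1$ steps of the second. Therefore
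$$\alpha\le(2N)^{L\ln\beta+1}(2K)^{\log_2\beta+1}.$$
In that lemma, $L=O((q+1)\ln(2N))$ and $\ln K=O((q+1)\ln^3(2N\beta))$, which gives (2). ∎

Conversely, the CNF construction of [3] gives a passive tree with at most $n\alpha$ synapses. Call a size *quasi-polynomial* if it is at most $\exp((\log n)^{O(1)})$. Then **a family of positive functions with quasi-polynomial DNFs has quasi-polynomial passive trees if and only if it has quasi-polynomial CNFs.**

The majority function shows that the condition on the DNF cannot be dropped. The dependence on $q$ in (2) cannot be sub-linear, because $\mathrm{FBP}_{m,2}$ has $2^m$ clauses and is computed with $q=m$ and $N=2m$.

### The bounds extend to passive cables but not to reconvergent networks

In a real dendrite, current flows in both directions and the branches are not independent. We therefore consider a tree of compartments rooted at the soma $o$. Neighbouring compartments are joined by axial conductances $a_{uv}>0$. The leak conductances $\ell_v\ge0$ are not all zero. Each synapse contributes a conductance $wx_i\ge0$, and $s_v$ is the total synaptic conductance in compartment $v$.

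Scale voltage so that rest is 0 and the common synaptic reversal potential is 1. The steady state satisfies
$$\ell_vV_v+s_v(V_v-1)+\sum_{u\sim v}a_{uv}(V_v-V_u)=0, \tag{4}$$
and the neuron fires when $V_o\ge\Theta$.

*Proposition 4.* The somatic voltage of a cable (4) with $N\ge1$ synapses equals, on every input, the output of a passive tree with at most $4N^3$ synapses. Hence Propositions 1 and 3 hold for the cable with $q=0$ and $N$ replaced by $4N^3$. A cable computing $\mathrm{FBP}_{m,k}$ has
$$N\ge\tfrac12k^{m/9},$$
whatever its number of compartments.

*Proof.* The first statement is Lemma 8. Proposition 2 then gives $8N^3\ge k^{m/3}$. ∎

The tree structure itself is essential.

*Proposition 5.* If the output of a sub-unit may be sent to several other sub-units, a feedforward network of saturating sub-units computes $\mathrm{FBP}_{m,k}$ with $km$ synapses and $O(km)$ connections.

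*Proof.* Put $y_0=0$ and $y_j=\frac1k\sum_{i\in O_j}\min(y_{j-1}+x_i,1)$. For $y\in[0,1]$ and binary $x$, we have $1-\min(y+x,1)=(1-y)(1-x)$. Thus
$$1-y_m=\prod_{j=1}^m\Big(1-\frac1k\sum_{i\in O_j}x_i\Big),$$
and $y_m\ge1$ exactly when an object is complete. ∎

The output of this network is increasing, concave and submodular. These three properties alone therefore cannot yield Proposition 2.

## Discussion

We have shown that the exponential cost suggested in [3,4] holds for every static excitatory tree of saturating sub-units, and for every steady-state cable of the form (4). We have also proved a converse to the CNF construction of [3]. On functions with short DNFs, arbitrary depth and real weights improve on that construction by at most a quasi-polynomial amount.

### What a dendritic spike contributes

Spiking and saturating dendrites compute the same functions when size is unlimited. Proposition 2 measures their difference when size is limited: a neuron binds at most $3(q+1)\log_k(2N)$ objects. Adding spiking sub-units raises this limit linearly, whereas adding synapses raises it logarithmically.

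The proposition also identifies the errors. A neuron that responds to many more objects than this must respond to almost all their chimeras. This is a single-cell analogue of the illusory conjunctions of perception [12].

### Scope of the results

Our models exclude inhibition, input timing and electrical loops. Activation functions must be concave or of the spiking form defined above, so general sigmoids are not covered. Proposition 5 shows that relaxing the architecture can change the answer completely.

Two quantitative questions remain open. The first is whether the exponent $m/3$ for passive trees can be raised to $(1-o(1))m$. The second is whether, for passive trees, $\alpha$ is bounded by a polynomial in $N$ and $\beta$.

## Materials and Methods

### Boolean algebra

A function is *positive* if every superset of a true input is true. The terms of its complete DNF are its minimal true inputs. The clauses of its complete CNF are the complements of its maximal false inputs [13].

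A *restriction* fixes some variables to 0 or 1. It turns their synapses into constants, so it increases neither $N$ nor $q$. A maximal false input that agrees with a restriction remains maximal false for the restricted function.

### Lemmas used to prove Proposition 1

The idea is to let a passive tree buy background input at each node, at a price that depends on the node. Synaptic input reduces all purchases. The clause of a node consists of the variables that, acting alone, reduce its purchase to zero. We choose the prices so that these clauses only just reach mass $1/3$. The background bought at rest then turns out to be nearly as effective as a true input.

Lemmas 2 and 3 are a discrete maximum principle, of the kind used for nonlinear networks in [14]. Adjusting prices one at a time is familiar from markets with substitutable goods [15].

Consider a rooted tree with root $o$, a function $\varphi_v$ at every node, and a variable labelling every leaf. For a non-negative vector $z$ indexed by the nodes, define
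$$t_v=z_v+\sum_{c\text{ child of }v}\varphi_c(t_c),\qquad \Phi(z)=\varphi_o(t_o). \tag{5}$$
Let $e^i$ be the indicator vector of the leaves labelled $i$, and let $e^X=\sum_{i\in X}e^i$.

**Lemma 1.** Let a passive tree with $N$ synapses compute a non-constant function. There is a system (5) with $2N-1$ nodes, each having at most two children, with the following properties. Every $\varphi_v$ is non-negative, bounded and continuously differentiable, with a positive and strictly decreasing derivative. For some $M$ and some $\varepsilon>0$,
$$\Phi\le M\ \text{everywhere},\qquad \Phi(e^X)\ge M-\varepsilon\ \text{for true }X,\qquad \Phi(e^X)<M-2\varepsilon\ \text{for false }X. \tag{6}$$

**Proof.** Absorb each subtree without synapses, which is constant, into its parent's activation. Split sums into binary sums using identity activations. Compose activations along unbranched paths, treating a synapse as the activation $t\mapsto wt$. This gives a full binary tree with $N$ leaves and a saturating activation at every node. Since $\emptyset$ is false, $\Theta>0$, and we may replace the root activation $D$ by $\min(D,\Theta)$.

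Binary inputs present each activation with finitely many arguments. Replace it by its linear interpolant through these arguments and 0, continued as a constant beyond the largest. The activations are now also bounded and Lipschitz. The output is at most $\Theta$ everywhere, equals $\Theta$ on true inputs, and is at most $\Theta-\Delta$ on false inputs, for some $\Delta>0$.

Finally, replace each activation $D$ by
$$\varphi(t)=\frac1\eta\int_t^{t+\eta}D(s)\,ds+\eta(1-e^{-t}).$$
This has the required properties for every $\eta>0$. For small $\eta$, the output changes by at most $\Delta/8$, uniformly in $z$. Take $M=\Theta+\Delta/8$ and $\varepsilon=\Delta/4$. ∎

Fix such a system. By the chain rule,
$$\partial_v\Phi(z)=\prod_{u\text{ on the path from }v\text{ to }o}\varphi_u'(t_u). \tag{7}$$
Thus $\nabla\Phi$ is positive and non-increasing in $z$. Vector inequalities are always coordinatewise.

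The function $\Phi$ is concave, being built from sums and increasing concave functions. It is strictly concave: given $z\ne z'$, take a deepest node where they differ. Its value of $t$ differs, so its output satisfies the concavity inequality strictly. Strictness passes to the root because all activations are strictly increasing.

To compare two vectors $y,y'\ge0$, put $r_v=\partial_v\Phi(y')/\partial_v\Phi(y)$. Give the root an auxiliary parent, at which $r=1$. The *neighbours* of a node are its parent and its children.

**Lemma 2.** If $r_v\ge r_u$ for all neighbours $u$ of $v$, then $y'_v\le y_v$. This inequality is strict if $r_v$ exceeds the value at the parent. If $r_v\le r_u$ for all neighbours $u$, then $y'_v\ge y_v$. Finally, $\Phi(y')-\Phi(y)$ has the same sign as $1-r_o$.

**Proof.** Let $t,t'$ be the values in (5) for $y,y'$. By (7),
$$r_v/r_{\mathrm{parent}(v)}=\varphi'_v(t'_v)/\varphi'_v(t_v).$$
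Hence $r_v-r_{\mathrm{parent}(v)}$ has the same sign as $t_v-t'_v$. At the root, this proves the last statement.

Under the first hypothesis, $t'_v\le t_v$, and $t'_c\ge t_c$ for each child $c$. The identity $y_v=t_v-\sum_c\varphi_c(t_c)$ gives the first conclusion and its strict form. Exchanging $y$ and $y'$ gives the remaining statement. ∎

For a vector $\gamma$ of positive *prices*, define
$$W(z)=\max_{b\ge0}\ \big[\Phi(z+b)-\gamma\cdot b\big].$$
Since $\Phi$ is bounded and strictly concave, there is a unique maximizer $b(z,\gamma)$. It is locally bounded, and so by uniqueness it is continuous in $(z,\gamma)$. Write $p(z,\gamma)=\nabla\Phi(z+b(z,\gamma))$. The maximizer is characterized by the first-order conditions
$$p_v\le\gamma_v\ \text{ for all }v,\qquad p_v=\gamma_v\ \text{ whenever }b_v>0. \tag{8}$$

**Lemma 3.** Let $z\le z'$ and $\gamma\ge\gamma'$. Let $b,p$ correspond to $(z,\gamma)$, and $b',p'$ to $(z',\gamma')$. Then:

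(a) $p'\le p$;

(b) $b'_v\le b_v$ at every node where $\gamma'_v=\gamma_v$;

(c) $\Phi(z'+b')\ge\Phi(z+b)$.

Moreover, for fixed prices and every input $X$,
$$W(e^X)\le W(0)+\sum_{i\in X}\big(W(e^i)-W(0)\big). \tag{9}$$

**Proof.** Use Lemma 2 with $y=z+b$ and $y'=z'+b'$, so that $r_v=p'_v/p_v$.

Suppose that $\max r>1$, and let $v$ be a maximizer nearest the root. Lemma 2 gives $y'_v<y_v$. However, $p_v<p'_v\le\gamma'_v\le\gamma_v$, so $b_v=0$ by (8). Then $y_v=z_v\le z'_v\le y'_v$, a contradiction. This proves (a). In particular $r_o\le1$, which gives (c).

For (b), we may assume $b'_v>0$. Then $p'_v=\gamma_v\ge p_v$, so $r_v=1$ is a maximum of $r$. Lemma 2 gives $z'_v+b'_v\le z_v+b_v$, and hence $b'_v\le b_v$.

Now fix the prices and let $z,z'\ge0$ be arbitrary. Concavity and (8) give
$$W(z')\le\Phi(z+b)+p\cdot(z'+b'-z-b)-\gamma\cdot b'\le W(z)+p\cdot(z'-z).$$
Since $p$ is continuous, it follows that, for $d\ge0$,
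$$W(z+d)-W(z)=\int_0^1p(z+sd,\gamma)\cdot d\ ds.$$
By (a), this increment is non-increasing in $z$. Adding the vectors $e^i$ one at a time proves (9). ∎

For each node, define
$$Z_v(\gamma)=\{i:b_v(e^i,\gamma)=0\},\qquad S_v(\gamma)=\{i:p_v(e^i,\gamma)<\gamma_v\}.$$
By (8), $S_v\subseteq Z_v$. By Lemma 3(b),
$$b(e^X,\gamma)=0\quad\text{whenever }X\text{ meets every }Z_v(\gamma). \tag{10}$$

**Lemma 4.** If $\mu([n])\ge1/3$, there are positive prices such that $\mu(S_v)<1/3\le\mu(Z_v)$ at every node.

**Proof.** Call a positive vector $\gamma\le\nabla\Phi(0)$ *admissible* if $\mu(Z_v(\gamma))\ge1/3$ for all $v$. The vector $\nabla\Phi(0)$ is admissible, because at these prices $b=0$ satisfies (8) for every $z$.

If $\gamma$ is admissible, every $Z_v$ is non-empty. Then (10) and (8) give $\gamma\ge\nabla\Phi(e^{[n]})$, so admissible prices are bounded away from zero. By continuity of $b$, we have $Z_v(\gamma')\subseteq Z_v(\gamma)$ for all $\gamma'$ close enough to a given positive $\gamma$. Limits of admissible vectors are therefore admissible, and the admissible set is compact. Choose an admissible $\gamma$ minimizing $\sum_v\gamma_v$.

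Suppose that $\mu(S_v)\ge1/3$ for some $v$. Form $\gamma'$ by lowering $\gamma_v$ to $\max_{i\in S_v}p_v(e^i,\gamma)$, which lies strictly between 0 and $\gamma_v$. For $i\in S_v$, the vector $b(e^i,\gamma)$ still satisfies (8) at the new prices. Hence $Z_v(\gamma')\supseteq S_v(\gamma)$. For $u\ne v$, Lemma 3(b) gives $Z_u(\gamma')\supseteq Z_u(\gamma)$. Thus $\gamma'$ is admissible, contradicting minimality. ∎

**Lemma 5.** Proposition 1 holds for $q=0$.

**Proof.** Discard the variables that have no synapse. For each remaining variable with $\mu_i\ge1/3$, take the clause $\{i\}$ and fix $x_i=1$. Each such clause removes at least one synapse, and true inputs remain true. It therefore suffices to treat the case where every $\mu_i<1/3$.

If $\emptyset$ is true, no clause is needed. Otherwise the function is non-constant and $\mu([n])\ge1$. Take the system of Lemma 1 and the prices of Lemma 4. We show that the $2N-1$ clauses $Z_v$ force firing.

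Write $b=b(0,\gamma)$ and $b^i=b(e^i,\gamma)$. For each $i$, compare $y=b$ with $y'=e^i+b^i$. Lemma 3(a) gives $r\le1$ everywhere. If $i\notin S_u$, then
$$\gamma_u=p_u(e^i,\gamma)\le p_u(0,\gamma)\le\gamma_u,$$
so $r_u=1$.

Let $R_v$ be the union of the sets $S_u$ over the neighbours $u$ of $v$, with $S=\emptyset$ at the auxiliary parent. If $v$ is a leaf, add its label to $R_v$. An internal node has at most three neighbours and a leaf has one, so $\mu(R_v)\le1$.

If $i\notin R_v$, then $e^i_v=0$ and $r_v\le1=r_u$ for every neighbour $u$. Lemma 2 gives $b^i_v\ge b_v$. Therefore $\sum_i\mu_i(b_v-b^i_v)\le\mu(R_v)b_v\le b_v$. Multiplying by $\gamma_v$ and summing over the nodes,
$$\sum_i\mu_i\,\gamma\cdot(b-b^i)\le\gamma\cdot b. \tag{11}$$

If $i\notin S_o$, then $r_o=1$, so $\Phi(e^i+b^i)=\Phi(b)$. Since $\Phi\le M$ and $\mu(S_o)<1/3$,
$$\sum_i\mu_i\big(\Phi(e^i+b^i)-\Phi(b)\big)\le\tfrac13\big(M-\Phi(b)\big). \tag{12}$$

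Every true input satisfies $M-\varepsilon\le\Phi(e^X)\le W(e^X)$. Average (9) over $\nu$. We have $W(0)=\Phi(b)-\gamma\cdot b$, and $\sum_i\mu_i(W(e^i)-W(0))$ is the sum of the left sides of (11) and (12). Hence
$$M-\varepsilon\le\Phi(b)+\tfrac13\big(M-\Phi(b)\big),$$
that is, $\Phi(b)\ge M-\tfrac32\varepsilon$.

Finally, let $X$ meet every $Z_v$. By (10), $b(e^X,\gamma)=0$. Lemma 3(c) then gives $\Phi(e^X)\ge\Phi(b)>M-2\varepsilon$. By (6), $X$ is true. ∎

### Lemmas used to prove Proposition 3

Fix $N\ge1$, $q\ge0$ and $\beta\ge1$, and put $Q=q+1$. All functions in this section are computed by trees with at most $N$ synapses and at most $q$ spiking sub-units.

**Lemma 6.** Let $k\ge1$, and let $\mathcal P$ be a family of at most $\beta$ true inputs, each of size at most $k$. There are at most $(2N)^{3Qk\ln\beta+1}$ sets, each meeting every member of $\mathcal P$, such that every false input is disjoint from one of them.

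**Proof.** Start with $Z=\emptyset$, and say that a member of $\mathcal P$ *survives* if it is disjoint from $Z$. While there are survivors, fix the variables of $Z$ to 0 and apply Proposition 1 to the uniform distribution on the survivors. Replace $Z$ by the at most $2N$ sets $Z\cup Z'$, where $Z'$ ranges over the resulting clauses.

A false input disjoint from $Z$ is disjoint from one of these sets. Each $Z'$ meets at least a fraction $\mu(Z')/k\ge1/(3Qk)$ of the survivors. After $j$ rounds, at most $\beta e^{-j/(3Qk)}$ members survive on any branch. None survives after $\lfloor3Qk\ln\beta\rfloor+1$ rounds. ∎

To handle long terms, we combine this lemma with branching on frequent variables, as in the dualization algorithm of Fredman and Khachiyan [16]. Put
$$L=6Q\log_2(8N),\qquad \kappa=\log_2(4\beta),\qquad K=(2N)^{3Q\kappa\ln\beta+1}.$$
Let $A(t)$ be the largest number of maximal false inputs of a function with at most $t$ terms. Then $A$ is non-decreasing, and $A(t)=1$ for $0\le t<1$.

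**Lemma 7.** For $1\le t\le\beta$,
$$A(t)\le N\,A\big((1-1/L)t\big)+K\,A(t/2).$$

**Proof.** Let $f$ have $s$ terms, with $1\le s\le t$. Discard irrelevant variables, leaving at most $N$. Let $F$ consist of the variables that occur in at least $s/L$ terms. Fixing one of them to 0 leaves at most $(1-1/L)s$ terms. Thus at most $N A((1-1/L)t)$ maximal false inputs omit a variable of $F$.

To count the others, fix $F$ to 1 and call the resulting function $f'$. List the $s$ sets $P\setminus F$, with repetitions, as $P$ ranges over the terms of $f$. An input is true for $f'$ exactly when it contains a listed set. Apply Lemma 6 to the listed sets of size at most $\kappa$. This gives at most $K$ sets $Z$.

We claim that at most $s/2$ listed sets are disjoint from each such $Z$. Suppose otherwise. Fix $Z$ to 0 and apply Proposition 1 to the uniform distribution on these surviving sets. Every variable has $\mu_i\le2/L$, so every resulting clause has at least $L/(6Q)=\log_2(8N)$ variables.

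A uniformly random input on the remaining variables misses some clause with probability at most $2N/(8N)$. It is therefore true with probability at least $3/4$. However, every surviving set has more than $\kappa$ variables, so this input is true with probability at most $\beta2^{-\kappa}=1/4$. This contradiction proves the claim.

Fixing $Z$ to 0 in $f'$ thus leaves at most $t/2$ terms. Each $Z$ accounts for at most $A(t/2)$ maximal false inputs. ∎

### Biophysical model

We eliminate compartments from the tips towards the soma, following Rall's calculation of input conductance [17].

**Lemma 8.** The somatic voltage in (4) is the output of a passive tree with at most $4N^3$ synapses.

**Proof.** Consider a non-somatic compartment with no synapse and at most two neighbours. Let its leak be $\ell$ and its axial conductances be $a$ and $a'$, with $a'=0$ if it has one neighbour. Put $\sigma=a+a'+\ell$. Eliminating its voltage from (4) adds leaks $a\ell/\sigma$ and $a'\ell/\sigma$ to the neighbours and, if there are two, joins them by a conductance $aa'/\sigma$. The result is a cable of the same form, with the same somatic voltage.

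Repeat this as long as possible. At most $N+1$ compartments then have fewer than three neighbours, so at most $N-1$ have three or more. At most $2N$ compartments remain.

Let $a_v$ be the conductance from $v$ to its parent, with $a_o=0$. Summing over the children $c$ of $v$, define
$$Y_v=\ell_v+s_v+\sum_c\frac{a_cY_c}{a_c+Y_c},\qquad J_v=\ell_v+\sum_c\frac{a_cJ_c}{a_c+Y_c}.$$
In terms of the driving forces $d_v=1-V_v$, induction from the tips turns (4) into
$$(a_v+Y_v)\,d_v=J_v+a_v\,d_{\mathrm{parent}(v)}.$$
Since some leak is positive, $Y_o>0$. Writing $\pi(v)$ for the path from $v$ to $o$, we obtain
$$d_o=\frac{J_o}{Y_o}=\sum_v\frac{\ell_v}{Y_o}\prod_{u\in\pi(v)\setminus\{o\}}\frac{a_u}{a_u+Y_u}.$$

Let $Y_u^0$ be the value of $Y_u$ when no input is active, and let $\omega_v\ge0$ be the corresponding value of the $v$-th summand. At rest $d_o=1$, so $\sum_v\omega_v=1$. With $\widetilde Y_u=Y_u-Y_u^0$, it follows that
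$$V_o=\sum_v\omega_v\left[1-\exp\left(-\sum_{u\in\pi(v)}\ln\Big(1+\frac{\widetilde Y_u}{a_u+Y_u^0}\Big)\right)\right]. \tag{13}$$

The recursion for $Y$ gives $\widetilde Y_u=s_u+\sum_c\psi_c(\widetilde Y_c)$, where
$$\psi_c(t)=\frac{a_c(Y_c^0+t)}{a_c+Y_c^0+t}-\frac{a_cY_c^0}{a_c+Y_c^0}$$
is saturating. Each $\widetilde Y_u$ is therefore the output of a passive tree with at most $N$ synapses. The functions $\ln(1+t/a)$, for $a>0$, and $\omega(1-e^{-t})$, for $\omega\ge0$, are also saturating. Use a separate copy of $\widetilde Y_u$ for each of the at most $(2N)^2$ pairs $(v,u)$ in (13). This gives a passive tree with at most $4N^3$ synapses. ∎
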